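# On What Adaptive Linear-Quadratic Regulators Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive regulator with regret of the optimal order $n^{1/2}$ identifies the $p$-dimensional linear system it controls at the slow rate $n^{-1/4}$. Yet its data carry information of order $n$ in $p^2$ directions of the parameter space. This suggests that $p^2$ features of the system, such as the entries of the optimal closed-loop matrix, can be learned at the parametric rate $n^{-1/2}$. We ask which features these are.

There are only $p(p+1)/2$ of them: the entries of the solution of the Riccati equation. Under *every* regulator with square-root regret, a nonconstant Lipschitz feature has rate $n^{-1/2}$ if it is locally a function of the Riccati matrix, and rate $n^{-1/4}$ otherwise. The cause is geometric. The directions hidden by optimal feedback form the canonical connection of a Stiefel manifold, whose curvature removes the remaining $p(p-1)/2$ features. For arbitrary measurable features, we prove a finite-time trade-off between regret and mean error. We also construct discontinuous coordinates that recover all $p^2$ directions in probability. Finally, the optimal cost can be estimated at the parametric rate, but square-root regret rules out the optimal variance.

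## 1 Introduction

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\qquad x(0)=0,\tag{1}$$
with state $x(t)\in\mathbb R^p$, input $u(t)\in\mathbb R^r$, and stage cost $x(t)'Qx(t)+u(t)'Ru(t)$. The weights $Q,R\succ0$ are known, and the parameter $\theta=[A,B]$ is not. A regulator that keeps the cost low produces a trajectory as a by-product. We study what this trajectory reveals about the system.

Faradonbeh, Tewari and Michailidis [1] describe what a regulator can learn through the affine space $\mathcal N(\theta)$ of systems that behave like $\theta$ under its optimal gain $L(\theta)$. They extend results of Polderman [2] on consistency. They also show that randomized certainty equivalence has regret $O(n^{1/2}\log n)$ and parameter error $O(n^{-1/4}\log^{1/2}n)$. Simchowitz and Foster [3] perturb the system along $\mathcal N(\theta)$ to prove that square-root regret is unavoidable. Ziemann and Sandberg [4] recast this obstruction in terms of Fisher information, and Liu [5,6] classifies regret rates for affine families.

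The closest result on identification is due to Wang and Janson [7]. For a particular certainty equivalent algorithm, they find the limit law of the least-squares estimate $[\widehat A,\widehat B]$. The error is slow along $\mathcal N(\theta)$, but
$$(\widehat A-A)+(\widehat B-B)L(\theta)$$
is of order $n^{-1/2}$. Two-scale bounds of this kind also appear in [3]. However, these $p^2$ combinations involve the unknown $L(\theta)$. They do not name a function of the system that the operator has learned accurately.

**Which functions $f(\theta)$ can be estimated faster than $\theta$ itself, without increasing the order of the regret?** The answer depends on how $\mathcal N(\theta)$ turns as $\theta$ moves. To our knowledge, this has not been studied.

We show that the directions of $\mathcal N(\theta)$ and their Lie brackets span exactly the tangent space of a level set of the Riccati matrix $K(\theta)$. We then prove that $K(\theta)$ is learned at the parametric rate under every regulator with square-root regret, and that no other regular feature is. In particular, the optimal closed-loop matrix and its characteristic polynomial are learned no faster than $B$. The results cover all policies and all estimators.

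Trade-offs between regret and inference are known for bandits [8]. Integrability also arises in statistics as an obstruction to orthogonal parametrizations [9]. Our lower bounds use the classical arguments of Le Cam, Bahadur and Hájek on superefficiency [10, Ch. 8].

Section 2 formulates the problem, and Section 3 describes the geometry. Sections 4 and 5 treat regular and general features, respectively. Section 6 concerns the optimal cost. Proofs are in the appendices.

**Notation.** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. A matrix is stable if its spectral radius is below one. We write $df[\Delta]$ for a directional derivative and TV for total variation distance. "Almost every" refers to Lebesgue measure. The symbols $O_P,o_P$ refer to the law $\mathbb P_\theta$ under the true parameter. The letter $\beta$ denotes finite constants that may change from line to line.

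## 2 Problem Formulation

**Assumption 1 (Noise).** The vectors $w(t)$ are i.i.d. with mean zero and covariance $C\succ0$. They have a density $\varphi$ such that, for some $\iota<\infty$ and all $a\in\mathbb R^p$,
$$\int\Big(\sqrt{\varphi(w-a)}-\sqrt{\varphi(w)}\Big)^2dw\le\iota\|a\|^2 .$$

The last condition is finiteness of the Fisher information. It holds for Gaussian noise, and is used only in lower bounds.

Let $\Theta$ be the set of stabilizable parameters. It is open and star-shaped about zero. Let $\Theta^\times=\{\theta\in\Theta:\det A\ne0\}$, which has full measure. For $\theta\in\Theta$, the Riccati matrix $K=K(\theta)\succ0$, the optimal gain $L=L(\theta)$, and the stable closed-loop matrix $D=A+BL$ are the unique solution of
$$K=Q+L'RL+D'KD,\qquad RL+B'KD=0.\tag{2}$$
They are real-analytic on $\Theta$, by the implicit function theorem. Put
$$\widetilde L=\begin{bmatrix}I\\L\end{bmatrix},\qquad M=R+B'KB,\qquad \Sigma=\sum_{j\ge0}D^jCD'^j,\qquad z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.$$

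A policy chooses $u(t)$ measurably from the history and an independent random seed. It may depend on the horizon $n$ and the noise law, but not on $\theta$. An estimator is a measurable function of the seed and the trajectory up to time $n$.

Let $x^\star,u^\star,z^\star$ be the trajectory of the feedback $L(\theta)$ under the same noise. As in [1], the regret $\mathcal R_n$ is the cost of the policy over $0\le t<n$ minus the cost of this trajectory.

**Definition 1 (Regret rate).** Throughout, $n^{1/2}\le\rho_n=o(n)$. A policy has *regret rate* $\rho_n$ at $\theta$ if $\mathcal R_n=O_P(\rho_n)$. It is *rate-optimal* on an open set $\Omega$ if it has regret rate $n^{1/2}$ at almost every $\theta\in\Omega$.

The next result shows that rate-optimal policies exist on all of $\Theta$. It also gives the baseline accuracy that a given regret buys.

**Proposition 1 (Baseline).** For every $\rho_n$, there are a policy and an estimator $\overline\theta_n$ such that, at every controllable $\theta$,
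$$\mathcal R_n=O_P(\rho_n),\qquad\|\overline\theta_n-\theta\|=O_P(\rho_n^{-1/2}).$$

We want to know which functions of $\theta$ can beat this baseline.

**Definition 2 (Features).** A *feature* is a real Borel function on an open set $\Omega\subset\Theta^\times$. It is a *Riccati feature* if it is constant on each connected component of each level set of $K$ in $\Omega$.

## 3 Hidden Directions

The space $\mathcal N(\theta)$ of [1] is $\{\theta+\Delta:\Delta\widetilde L(\theta)=0\}$. Its directions are the values of the vector fields
$$H_X(\theta)=[-XL(\theta),\,X],\qquad X\in\mathbb R^{p\times r}.\tag{3}$$
We call them *hidden*, since they leave the closed loop under the gain $L(\theta)$ unchanged.

**Theorem 1 (Geometry).**

(i) The map $\theta\mapsto(D,L)$ is a diffeomorphism from $\Theta^\times$ onto $\{D\text{ stable and invertible}\}\times\mathbb R^{r\times p}$.

(ii) The formula
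$$A=(K^{-1}+BR^{-1}B')^{1/2}\,O\,(K-Q)^{1/2}\tag{4}$$
defines a diffeomorphism from the triples $(K,B,O)$, with $K\succ Q$ and $O$ orthogonal, onto $\Theta^\times$. The resulting system has Riccati matrix $K$. Thus each level set of $K$ in $\Theta^\times$ has two components, distinguished by the sign of $\det A$.

(iii) The Lie brackets of the hidden fields are
$$[H_X,H_Y]=\big[(YM^{-1}X'-XM^{-1}Y')KD,\;0\big].\tag{5}$$
At every point of $\Theta^\times$, the fields (3) and (5) together span $\ker dK$.

(iv) On a level set of $K$, the map
$$\theta\mapsto G=\begin{bmatrix}K^{1/2}D\\R^{1/2}L\end{bmatrix}(K-Q)^{-1/2}$$
is a diffeomorphism onto an open subset of the Stiefel manifold $\{G:G'G=I\}$. A tangent vector is hidden if and only if $G'dG=0$.

Injectivity in (i) is the full-rank case of [1, Theorem 2] and goes back to [2]. The first derivatives of $K$ and $L$ used in the proof are also known [3,11]. The new content is in (iii) and (iv). The equation $G'dG=0$ defines the canonical connection of the Stiefel bundle [12].

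The Chow–Rashevskii theorem [13] states that if a family of vector fields and their brackets span the tangent spaces of a connected manifold, then their flows join any two of its points. Hence two systems in $\Theta^\times$ are joined by a path with hidden velocity exactly when they share $K$ and the sign of $\det A$.

In particular, moving $B$ around a closed loop along such a path can change $O$ in (4) by any rotation. This holds even with a single input. The next section turns this fact into a limit on identification.

## 4 Regular Features

### 4.1 Identification

We first give an estimator that needs no knowledge of the policy. Let $V_n=\sum_{t<n}x(t)x(t)'$, and define
$$\widehat L=\sum_{t<n}u(t)x(t)'V_n^{-1},\qquad\widehat D=\sum_{t<n}x(t+1)x(t)'V_n^{-1},\qquad\widehat K=Q+\widehat L'R\widehat L+\widehat D'\widehat K\widehat D.\tag{6}$$
This is plug-in policy evaluation, as in [14], applied to the average gain in the data. Let $\widehat\theta$ be the parameter corresponding to $(\widehat D,\widehat L)$ in Theorem 1(i), so that $K(\widehat\theta)=\widehat K$. Undefined estimates are given arbitrary fixed values.

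**Theorem 2 (Identification rates).** Suppose that a policy has regret rate $\rho_n$ at $\theta\in\Theta$. Then
$$\|\widehat K-K\|=O_P(\rho_n/n).$$
If $\theta\in\Theta^\times$, then also
$$\|\widehat\theta-\theta\|^2+\|(\widehat\theta-\theta)\widetilde L\|=O_P(\rho_n/n).$$

No excitation condition is imposed. For example, the regret bound of [1] for randomized certainty equivalence yields an error $O_P(n^{-1/2}\log n)$ for $K$. This is the square of the parameter error obtained there.

### 4.2 Optimality

A constant estimator is exact at one system, so pointwise lower bounds must allow exceptional sets. For the features below, these sets are null.

**Theorem 3 (Rigidity).** Let $f$ be a locally Lipschitz feature on $\Omega$, and let $\Gamma\subset\Omega$ be a Borel set. Suppose that a policy and an estimator satisfy, at every $\theta\in\Gamma$,
$$\mathcal R_n=O_P(\rho_n),\qquad\widehat f_n-f(\theta)=o_P(\rho_n^{-1/2}).$$

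(i) At almost every point of $\Gamma$, we have $df[H_X]=0$ for all $X$.

(ii) If $\Gamma$ has full measure in $\Omega$, then $f$ is a Riccati feature.

(iii) If $f$ is $C^2$, then at almost every point of $\Gamma$, $df$ is a linear combination of the differentials of the entries of $K$.

(iv) If the error is $o_P(n^{-1/2})$ on $\Gamma$, then $df=0$ almost everywhere on $\Gamma$.

By (iii), at most $p(p+1)/2$ smooth features with independent differentials can beat the baseline on a common set of positive measure. So for $p\ge2$, no smooth change of coordinates splits $\theta$ into $p^2$ fast and $pr$ slow parameters, even locally.

Say that $f$ has *rate* $a_n$ if some estimator has error $O_P(a_n)$ almost everywhere in $\Omega$, and none has error $o_P(a_n)$ on a set of full measure.

**Corollary 1 (Two rates).** Let a policy be rate-optimal on $\Omega$, and let $f$ be locally Lipschitz and not locally constant. If $f$ is a Riccati feature, its rate is $n^{-1/2}$. Otherwise, its rate is $n^{-1/4}$. In both cases, $f(\widehat\theta)$ attains the rate.

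Thus there are no intermediate rates, and the choice among rate-optimal regulators has no effect on the rate. Many quantities of engineering interest fall in the slow class.

**Corollary 2 (Slow features).** Let $f$ be one of the following:

- a nonconstant polynomial in the entries of one of the matrices $A$, $B$, $L$, $D$;
- the optimal average cost for weights $Q_1,R_1\succ0$, where $(Q_1,R_1)$ is not proportional to $(Q,R)$.

For every policy and estimator, the set of $\theta$ at which both $\mathcal R_n=O_P(\rho_n)$ and $\widehat f_n-f(\theta)=o_P(\rho_n^{-1/2})$ hold is null.

A rate-optimal regulator therefore learns its own optimal cost at the parametric rate, but not the optimal cost of any essentially different objective. The statement about $D$ is consistent with closed-loop identification. The matrix that is estimated accurately is $A+B\widehat L$, which depends on the data and is not a feature of the system.

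## 5 General Features

Features such as stability indicators are discontinuous. If the error is measured in the mean, the obstruction persists without any regularity, and at every finite horizon.

**Theorem 4 (Regret and mean error).** Let $\alpha\ge1$, and let $\Omega$ be an open neighborhood of $\theta_0$ with compact closure in $\Theta^\times$. There are a neighborhood $\Omega_0\subset\Omega$ of $\theta_0$ and $c>0$ such that, for every horizon, policy, feature and estimator,
$$\int_\Omega\mathbb E_\theta|\widehat f-f(\theta)|^\alpha\,d\theta\;\ge\;c\,\rho^{-\alpha/2}\,\inf_g\int_{\Omega_0}|f(\theta)-g(K(\theta))|^\alpha\,d\theta.\tag{7}$$
Here $\rho=\max\{n^{1/2},\sup_{\theta\in\Omega}\mathbb E_\theta\mathcal R_n\}$, and the infimum is over Borel functions $g$.

For $\alpha=2$, the product of $\rho$ and the mean squared error is at least a constant times the variance of $f$ left unexplained by $K$. This is a statistical analogue of the Poincaré inequality for bracket-generating vector fields [15].

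Theorem 3 assumes regularity and measures error in probability. Theorem 4 assumes no regularity and measures error in the mean. One cannot weaken both at once.

**Theorem 5 (Discontinuous coordinates).** There is a Borel map $F:\Theta^\times\to\mathbb R^{p\times p}$ with the following properties.

(i) For each $B$, the map $A\mapsto F([A,B])$ is a diffeomorphism onto the stable invertible matrices. In particular, $(F,B)$ determines $\theta$.

(ii) Under any policy that is rate-optimal on $\Omega$, for almost every $\theta\in\Omega$,
$$\|F(\widehat\theta)-F(\theta)\|=O_P(n^{-1/2}\log^3n).$$

(iii) If, in addition, $\theta$ is drawn from a density on $\Omega$, then $n^{1/2}\|F(\widehat\theta)-F(\theta)\|$ is tight under the joint law.

To define $F$, let $B_j=2^{-j}\lfloor2^jB\rfloor$, entrywise. Let $\gamma$ be the polygonal path from $B$ through $\ldots,B_2,B_1,B_0$ to $0$, parametrized by its finite length. Then $F(\theta)$ is the final value of the solution of
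$$\dot A(s)=-\dot\gamma(s)\,L([A(s),\gamma(s)]),\qquad A(0)=A.\tag{8}$$
In the spirit of Alberti's theorem on prescribed gradients [16], this construction concentrates the curvature in jumps across dyadic boundaries. For $p\ge2$, the rare errors at these jumps keep the mean error consistent with (7).

## 6 Optimal Cost

The optimal average cost $J(\theta)=\operatorname{tr}(KC)$ is a Riccati feature. We finally ask whether not knowing $B$ has any effect on its estimation.

If $B$ is known, substituting $\widehat D-B\widehat L$ for $A$ in $J$ gives an asymptotically normal estimator with variance $\sigma^2/n$, where
$$\sigma^2(\theta)=4\operatorname{tr}(D'KCKD\Sigma).$$

**Theorem 6 (Optimal variance).** Suppose that the noise is Gaussian.

(i) Let a policy be rate-optimal on $\Omega\subset\Theta^\times$, and let $\widehat J_n$ be any estimator. At almost every $\theta\in\Omega$,
$$\limsup_{n\to\infty}\,n\,\mathbb E_\theta(\widehat J_n-J)^2>\sigma^2,$$
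and $n^{1/2}(\widehat J_n-J)$ does not converge in law to $\boldsymbol N(0,\sigma^2)$.

(ii) If $\rho_n/n^{1/2}\to\infty$, the policy and estimator constructed for Proposition 1 satisfy $n^{1/2}(J(\overline\theta_n)-J)\Rightarrow\boldsymbol N(0,\sigma^2)$ at every controllable $\theta$.

So optimal regret and optimal inference about the cost are incompatible. Any diverging factor in the regret, however slow, restores the optimal limit law.

## 7 Concluding Remarks

We determined the identification rate of every Lipschitz feature under every rate-optimal regulator. The Riccati matrix is learned at the parametric rate. Features that it does not locally determine are learned no faster than the full parameter.

Two questions remain open. The first is the smallest excess variance in Theorem 6 for a given constant in the regret. The second concerns side information, such as the support conditions of [1]. Side information removes some hidden directions, and the brackets of those that remain should determine which additional features become fast.

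## Appendix A. Proofs of Main Results

The lemmas stated here are proved in Appendix B.

### A.1 Proof of Theorem 1

Put $N=K^{-1}+BR^{-1}B'$. Equation (2) and $A=D-BL$ give
$$A=NKD,\qquad K-Q=A'KD=A'N^{-1}A.\tag{9}$$
So $A$, $D$ and $K-Q$ have the same rank. Conversely, suppose that some $K\succ0$, $L$ and $D=A+BL$ satisfy (2). Then $D$ is stable by Lyapunov's theorem, so $\theta\in\Theta$, $K=K(\theta)$ and $L=L(\theta)$.

For (i), take a stable invertible $D$ and any $L$. The first equation in (2) determines $K\succ0$. The second determines $B=-(D'K)^{-1}L'R$, and then $A=D-BL$. This is a smooth inverse.

For (ii), equation (9) shows that $O=N^{-1/2}A(K-Q)^{-1/2}$ is orthogonal. Conversely, define $A$ by (4), and set $D=(NK)^{-1}A$ and $L=-R^{-1}B'KD$. Then $A+BL=D$, and
$$D'KD+L'RL=D'KNKD=A'N^{-1}A=K-Q.$$
Hence (2) holds.

For (iii), differentiate the first equation in (2) in a direction $\Delta$, using $dD=\Delta\widetilde L+B\,dL$. The terms containing $dL$ cancel by the second equation, leaving
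$$dK-D'\,dK\,D=D'K\Delta\widetilde L+\widetilde L'\Delta'KD.\tag{10}$$
Since $D$ is stable, $dK[H_X]=0$. Differentiating the second equation in (2) then gives
$$dL[H_X]=-M^{-1}X'KD,\qquad dD[H_X]=-BM^{-1}X'KD.\tag{11}$$
Substitution into $[H_X,H_Y]=dH_Y[H_X]-dH_X[H_Y]$ yields (5).

As $KD$ is invertible, every direction has a unique representation $\Delta=H_X+[SKD,0]$. By (10), $dK[\Delta]=0$ if and only if $S+S'=0$. Choose $e\in\mathbb R^r$ with $e'M^{-1}e=1$, and take $X=ae'$ and $Y=be'$ in (5). This gives $S=ba'-ab'$, and such matrices span all skew-symmetric matrices.

For (iv), by (i) and (2) the level set consists of all $(D,L)$ with $D$ invertible and $D'KD+L'RL=K-Q$. These correspond exactly to the matrices $G$ with $G'G=I$ and invertible upper block. Finally,
$$(K-Q)^{1/2}\,G'dG\,(K-Q)^{1/2}=D'K\,dD+L'R\,dL=D'K\Delta\widetilde L,$$
which vanishes if and only if $\Delta$ is hidden. ∎

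### A.2 Proof of Theorem 2

We use the Dubins–Savage inequality [17]. If $m_n$ is a sum of conditionally centered increments whose conditional variances sum to $\langle m\rangle_n$, then
$$\mathbb P\big(|m_n|\ge a\langle m\rangle_n+\lambda\big)\le\frac2{1+a\lambda}\qquad(a,\lambda>0).\tag{12}$$
In particular, $\langle m\rangle_n=O_P(b_n)$ implies $m_n=O_P(b_n^{1/2})$.

Let $\mathcal E_n=\sum_{t<n}\|z(t)-z^\star(t)\|^2$. The following is a variant of [1, Theorem 1].

**Lemma 1.** For every policy, $\mathcal R_n=O_P(\rho_n)$ if and only if $\mathcal E_n=O_P(\rho_n)$. Moreover, $\mathbb E_\theta\mathcal E_n\le\beta\max\{1,\mathbb E_\theta\mathcal R_n\}$, with $\beta$ uniform over policies, horizons and compact subsets of $\Theta$.

Thus $\mathcal E_n=o_P(n)$, and the ergodic theorem for $x^\star$ gives $V_n/n\to\Sigma\succ0$ in probability.

The vectors $(\widehat L-L)x(t)$ are the least-squares fit to $u(t)-Lx(t)=[-L,I](z(t)-z^\star(t))$. Hence
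$$\|\widehat L-L\|^2\le\beta\mathcal E_n/\lambda_{\min}(V_n)=O_P(\rho_n/n).$$
By (1) and (12),
$$\widehat D=A+B\widehat L+W_n,\qquad W_n=\sum_{t<n}w(t+1)x(t)'V_n^{-1}=O_P(n^{-1/2}).\tag{13}$$
In particular, $\widehat D\to D$ in probability. Completing the square with (2) gives
$$Q+\widehat L'R\widehat L+(A+B\widehat L)'K(A+B\widehat L)=K+(\widehat L-L)'M(\widehat L-L).$$
Combining this with (6) and (13),
$$(\widehat K-K)-\widehat D'(\widehat K-K)\widehat D=(\widehat L-L)'M(\widehat L-L)+\widehat D'KW_n+W_n'K\widehat D-W_n'KW_n.\tag{14}$$
The right side is $O_P(\rho_n/n)$. The Lyapunov operator on the left has a uniformly bounded inverse for $\widehat D$ near $D$. This proves the first claim.

If $\theta\in\Theta^\times$, Theorem 1(i) gives $\|\widehat\theta-\theta\|^2=O_P(\rho_n/n)$. Writing $\widehat\theta=[\widehat D-\widehat B\widehat L,\widehat B]$, we also have
$$(\widehat\theta-\theta)\widetilde L=W_n-(\widehat B-B)(\widehat L-L)=O_P(\rho_n/n).\qquad∎$$

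### A.3 Proof of Theorem 3 and Corollaries 1 and 2

**Lemma 2.** For every policy and $a>0$, the laws of the data satisfy
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+\Delta})\le\sqrt{\iota a}+\mathbb P_\theta\Big(2\|\Delta\widetilde L\|^2\sum_{t<n}\|x^\star(t)\|^2+2\|\Delta\|^2\mathcal E_n>a\Big).$$

Take $a=1/(64\iota)$. If the regret rate at $\theta$ is $\rho_n$, Lemmas 1 and 2 give $\epsilon(\theta)>0$ such that, for all large $n$,
$$n\|\Delta\widetilde L\|^2+\rho_n\|\Delta\|^2\le\epsilon(\theta)\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+\Delta})\le1/4.\tag{15}$$

**Lemma 3.** Let $\Gamma_1$ be compact, and let $H$ be a smooth vector field near it. Put $\Psi_n(\theta)=\theta+s_nH(\theta)$, where $s_n\to0$. For uniformly bounded Borel functions $g_n$,
$$\int_{\Gamma_1}(g_n\circ\Psi_n-g_n)\,d\theta\to0.$$

Suppose that (i) fails. By Rademacher's theorem, there are a basis matrix $X$ and a subset of $\Gamma$ of positive measure on which $f$ is differentiable and $df[H_X]\ne0$. Let
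$$\Psi_n(\theta)=\theta+\epsilon\rho_n^{-1/2}H_X(\theta).$$
By (15), we can fix $\epsilon>0$ and a compact subset $\Gamma_1$ of that set, still of positive measure, such that each $\theta\in\Gamma_1$ eventually satisfies $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\Psi_n(\theta)})\le1/4$.

Put $g_n(\theta)=\mathbb E_\theta\min\{1,\rho_n^{1/2}|\widehat f_n-f(\theta)|\}$. Dominated convergence and Lemma 3 give $\int_{\Gamma_1}(g_n+g_n\circ\Psi_n)\to0$. So both terms tend to zero at some $\theta\in\Gamma_1$, along a subsequence.

Along it, with $\mathbb P_\theta$-probability at least $3/4-o(1)$, the estimate lies within $o(\rho_n^{-1/2})$ of both $f(\theta)$ and $f(\Psi_n(\theta))$. These two numbers differ by $\rho_n^{-1/2}(\epsilon\,df[H_X]+o(1))$, a contradiction. This proves (i). The same argument with constant vector fields and steps $\epsilon n^{-1/2}$ proves (iv).

For (ii), let $\Phi^X_s$ be the flow of $H_X$. Flows preserve null sets. By (i) and Fubini's theorem, for almost every $\theta$ the locally Lipschitz function $s\mapsto f(\Phi^X_s\theta)$ has derivative zero almost everywhere, while the arc stays in $\Omega$. By continuity, $f$ is constant on every such arc. Now apply Theorem 1(iii) and the Chow–Rashevskii theorem to each component of a level set in $\Omega$.

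For (iii), recall that a $C^1$ function has zero gradient at almost every point of its zero set. Applied to the functions $df[H_X]$, this shows that $df$ annihilates all brackets $[H_X,H_Y]$ almost everywhere on $\Gamma$. By Theorem 1(iii), it annihilates $\ker dK$ there. ∎

*Corollary 1.* The lower bounds are parts (ii) and (iv). The upper bound $n^{-1/4}$ follows from Theorem 2. In the coordinates (4), a locally Lipschitz Riccati feature is locally a Lipschitz function of $K$. Since $K(\widehat\theta)=\widehat K$, its error is $O_P(n^{-1/2})$. ∎

*Corollary 2.* The functions $df[H_X]$ are analytic on the connected set $\Theta$. By Theorem 3(i), it suffices to show that they are not all identically zero.

Let $h$ be a nonconstant polynomial. The case $h(B)$ is immediate from (3). The case $h(L)$ follows from Theorem 1(i) and (11).

For the other two cases, choose a stable invertible $A$ with $\nabla h(A)\ne0$, and let $B=\epsilon Y$. As $\epsilon\to0$,
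$$\epsilon^{-1}dA[H_X]\to XR^{-1}Y'K_0A,\qquad\epsilon^{-1}dD[H_X]\to-YR^{-1}X'K_0A,$$
where $K_0=K([A,0])$. As $X,Y$ vary, each family of limits spans $\mathbb R^{p\times p}$. So $\nabla h(A)$ cannot annihilate either family.

For the cost, equation (10) and $C=\Sigma-D\Sigma D'$ give
$$dJ[\Delta]=2\operatorname{tr}(\Sigma D'K\Delta\widetilde L).\tag{16}$$
Using the subscript 1 for the weights $(Q_1,R_1)$, we get $dJ_1[H_X]=2\operatorname{tr}(\Sigma_1D_1'K_1X(L_1-L))$. If this vanishes identically, then $L_1=L$ on $\Theta^\times$. At $\theta=\epsilon[I,Y]$, we have $L=-\epsilon^2R^{-1}Y'Q+o(\epsilon^2)$. Hence $R^{-1}Y'Q=R_1^{-1}Y'Q_1$ for all $Y$, which forces the weights to be proportional. ∎

### A.4 Proof of Theorem 4

Assume that $\rho<\infty$, and put $\psi(\theta)=\mathbb E_\theta|\widehat f-f(\theta)|^\alpha$. All constants and neighborhoods below are independent of $n$, the policy, $f$ and $\widehat f$.

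*Short arcs.* Let $X$ be a basis matrix, and suppose that the arc from $\theta$ to $\Phi^X_h\theta=\theta+\Delta$ lies in $\Omega$. Then $\|\Delta\|\le\beta|h|$ and $\|\Delta\widetilde L(\theta)\|\le\beta h^2$.

Since $n\le\rho^2$, Lemmas 1 and 2 and Markov's inequality give a uniform $\epsilon>0$ such that $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+\Delta})\le1/2$ whenever $|h|\le\epsilon\rho^{-1/2}$. Integrating the triangle inequality against the minimum of the two laws yields
$$|f(\Phi^X_h\theta)-f(\theta)|^\alpha\le2^{\alpha+1}\big(\psi(\theta)+\psi(\Phi^X_h\theta)\big).\tag{17}$$

*Paths that fill a level set.* Level sets of $K$ have dimension $\ell=pr+p(p-1)/2$. Choose $\delta>0$ and a neighborhood $U$ of $\theta_0$ such that any $2\ell$ consecutive basis flows, started in $U$ and run for times in $[-\delta,\delta]$, remain in $\Omega$. The Jacobians of all these compositions are bounded above and away from zero on $U$.

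There are basis matrices $X_1,\ldots,X_\ell$ and $s^0\in(-\delta,\delta)^\ell$ such that, with
$$\Pi_s=\Phi^{X_\ell}_{s_\ell}\circ\cdots\circ\Phi^{X_1}_{s_1},$$
the map $s\mapsto\Pi_s\theta_0$ has rank $\ell$ at $s^0$. This is Krener's induction [13]. Suppose that $k<\ell$ flows parametrize a small $k$-dimensional submanifold. If all hidden fields were tangent to it, their brackets would be too, contradicting Theorem 1(iii). So at some point a further flow raises the rank.

Let $\Xi_s=\Pi_{s^0}^{-1}\circ\Pi_s$, a composition of $2\ell$ flows. Divide each flow into $m=\lceil\delta\rho^{1/2}/\epsilon\rceil$ equal steps, and apply (17) to every step. Hölder's inequality and the Jacobian bounds give
$$\int_U|f(\Xi_s\theta)-f(\theta)|^\alpha d\theta\le\beta m^\alpha\int_\Omega\psi\le\beta\rho^{\alpha/2}\int_\Omega\psi.\tag{18}$$

*Averaging.* Choose local coordinates $\theta=(K,y)$ with $y\in\mathbb R^\ell$, and write $\Xi_s(K,y)=(K,y_1)$. The map $(K,y,s)\mapsto(K,y,y_1)$ is a local diffeomorphism at $(\theta_0,s^0)$, and $\Xi_{s^0}$ is the identity. Its image therefore contains $\mathcal K\times\mathcal Y\times\mathcal Y$, for a small box $\Omega_0=\mathcal K\times\mathcal Y$ around $\theta_0$. Integrating (18) over $s$ near $s^0$ gives
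$$\int_{\mathcal Y}\int_{\mathcal K\times\mathcal Y}|f(K,y)-f(K,y_1)|^\alpha\,dK\,dy\,dy_1\le\beta\rho^{\alpha/2}\int_\Omega\psi.$$
Choose $y_1$ for which the inner integral is at most its average, and set $g(K)=f(K,y_1)$. ∎

### A.5 Proof of Theorem 5

A solution of (8) has hidden velocity, so $K$ is constant along it. By (4), it remains in a compact subset of $\Theta^\times$, and thus exists along the whole path. This compact set can be chosen uniformly for initial points in a compact set.

The solution depends smoothly on the initial $A$, and reversing the path inverts this dependence. Since $[F,0]\in\Theta^\times$ exactly when $F$ is stable and invertible, (i) follows. The map $F$ is Borel, as the pointwise limit of the maps obtained by going directly from $B$ to $B_j$ and then following $\gamma$.

Let $\theta$ and $\theta+\Delta$ lie in a fixed compact subset of $\Theta^\times$, and suppose that their input matrices have the same truncation $B_j$. We claim that
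$$\|F(\theta+\Delta)-F(\theta)\|\le\beta\big(4^{-j}+\|\Delta\widetilde L(\theta)\|\big).\tag{19}$$

The path from $B$ to $B_j$ has length $O(2^{-j})$. On reaching $B_j$, the solution started at $\theta$ therefore equals
$$A+(B-B_j)L(\theta)+O(4^{-j}).$$
The same expansion holds for $\theta+\Delta$. So at $B_j$ the two solutions differ by $\Delta\widetilde L(\theta)+O(4^{-j}+2^{-j}\|\Delta\|)$. The input block of $\Delta$ is $O(2^{-j})$, which gives $\|\Delta\|\le\beta(2^{-j}+\|\Delta\widetilde L(\theta)\|)$. After $B_j$ the two paths coincide, and Grönwall's inequality proves (19).

Now take $\Delta=\widehat\theta-\theta$. By Theorem 2, for large $\lambda$ and $n$, the event
$$\|\Delta\|\le\lambda n^{-1/4},\qquad\|\Delta\widetilde L\|\le\lambda n^{-1/2}\tag{20}$$
has probability arbitrarily close to one.

By the Borel–Cantelli lemma, for almost every $B$ and all large $j$, every entry of $B$ is at distance at least $2^{-j}j^{-3/2}$ from $2^{-j}\mathbb Z$. Take the largest $j$ with $2^{-j}j^{-3/2}>\lambda n^{-1/4}$. On (20), the truncations agree, and $4^{-j}=O(n^{-1/2}\log^3n)$. This proves (ii).

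For (iii), restrict $\theta$ to a compact set of prior probability close to one. By dominated convergence, (20) also has joint probability close to one. Choose $j$ with $\lambda^2n^{-1/4}\le2^{-j}<2\lambda^2n^{-1/4}$.

On (20), the truncations can differ only if an entry of $B$ is within $2^{-j}/\lambda$ of $2^{-j}\mathbb Z$. For large $n$, such parameters have Lebesgue measure at most $\beta/\lambda$. Their prior probability is therefore uniformly small for large $\lambda$. Elsewhere, (19) gives an error of at most $\beta\lambda^4n^{-1/2}$. ∎

### A.6 Proof of Theorem 6

Define
$$Z_n=\frac2{\sqrt n}\sum_{t<n}w(t+1)'KDx(t),\qquad U_n(\theta)=\sqrt n\operatorname{tr}\big(M(\widehat L-L)\Sigma(\widehat L-L)'\big),$$
where $M,L,\Sigma$ are evaluated at $\theta$. Suppose that the regret rate at $\theta$ is $n^{1/2}$. By (12), replacing $x$ with $x^\star$ changes $Z_n$ by $o_P(1)$. The martingale central limit theorem then gives $Z_n\Rightarrow\boldsymbol N(0,\sigma^2)$.

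Since $V_n/n\to\Sigma$, we have $2\sqrt n\operatorname{tr}(\Sigma D'KW_n)=Z_n+o_P(1)$. Together with (16), this verifies the limit for known $B$ stated in Section 6. Taking the trace of (14) against $\sum_j\widehat D^jC\widehat D'^j$ gives
$$\sqrt n\big(\operatorname{tr}(\widehat KC)-J\big)=Z_n+U_n(\theta)+o_P(1).\tag{21}$$
We show that an optimal estimator of $J$ would yield a consistent estimator of $U_n(\theta)$, and that no such estimator exists.

Put $T_n(\theta)=\sqrt n(\widehat J_n-J(\theta))$. Suppose that one of the assertions in (i) fails on a compact set $\Gamma_1$ of positive measure, at whose points the regret rate is $n^{1/2}$. Fix $X\ne0$, and let
$$\theta_n^\pm=\theta\pm\epsilon n^{-1/4}H_X(\theta).$$
By (15), we may choose $\epsilon$ and shrink $\Gamma_1$ so that each of its points eventually satisfies $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta_n^\pm})\le1/4$. If the first assertion fails, Egorov's theorem also lets us assume that $(\mathbb E_\theta T_n^2-\sigma^2)_+\to0$ uniformly on $\Gamma_1$.

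Draw $\theta$ uniformly from $\Gamma_1$. Along a subsequence, $(\theta,T_n,Z_n)$ converges in law to some $(\theta,T,Z)$. Given $\theta$, the variable $Z$ has law $\boldsymbol N(0,\sigma^2)$. Whichever assertion fails, $\mathbb ET^2\le\mathbb E\sigma^2$.

For real $h$, let $\Psi_n(\theta)=\theta+hn^{-1/2}[2CKD,0]$. The Gaussian likelihood and (16) give
$$\frac{d\mathbb P_{\Psi_n(\theta)}}{d\mathbb P_\theta}=e^{hZ_n-h^2\sigma^2/2+o_P(1)},\qquad\sqrt n\big(J(\Psi_n(\theta))-J(\theta)\big)\to h\sigma^2.$$
The likelihood ratios and their limit have mean one, so they are uniformly integrable. Lemma 3, applied to $g_n(\theta)=\mathbb E_\theta e^{itT_n(\theta)}$, yields
$$\mathbb E\,e^{it(T-h\sigma^2)+hZ-h^2\sigma^2/2}=\mathbb E\,e^{itT}\qquad(h,t\in\mathbb R).$$
Differentiating in $h$ and then in $t$ at zero gives $\mathbb E[TZ]=\mathbb E\sigma^2$. Hence $\mathbb E(T-Z)^2=\mathbb ET^2-\mathbb E\sigma^2\le0$. So $T_n-Z_n\to0$ in joint probability along the subsequence.

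By (21), the statistic $\widehat U_n=\sqrt n(\operatorname{tr}(\widehat KC)-\widehat J_n)$ then satisfies $\widehat U_n-U_n(\theta)\to0$ in joint probability. Apply Lemma 3 to $\mathbb E_\theta\min\{1,|\widehat U_n-U_n(\theta)|\}$, with the shifts $\theta\mapsto\theta_n^\pm$.

As in A.3, we obtain a point $\theta\in\Gamma_1$ and a further subsequence with the following property. With $\mathbb P_\theta$-probability at least $1/2-o(1)$, the statistic $\widehat U_n$ is within $o(1)$ of each of $U_n(\theta)$, $U_n(\theta_n^+)$ and $U_n(\theta_n^-)$.

On the other hand, $n^{1/4}(\widehat L-L(\theta))$ is tight under $\mathbb P_\theta$, and $\dot L=dL[H_X]\ne0$ by (11). Expanding the quadratic forms gives
$$U_n(\theta_n^+)+U_n(\theta_n^-)-2U_n(\theta)\to2\epsilon^2\operatorname{tr}(M\dot L\Sigma\dot L')>0$$
in $\mathbb P_\theta$-probability. This contradiction proves (i).

For (ii), equation (22) below gives $\|\overline\theta_n-\theta\|^2=o_P(n^{-1/2})$ and $(\overline\theta_n-\theta)\widetilde L=W_{n-r}+o_P(n^{-1/2})$. Taylor's theorem and (16) then give $\sqrt n(J(\overline\theta_n)-J)=Z_{n-r}+o_P(1)$. ∎

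## Appendix B. Proofs of Auxiliary Results

**Proof of Lemma 1.** Let $d(t)=x(t)-x^\star(t)$ and $e(t)=u(t)-u^\star(t)$, so that $d(t+1)=Ad(t)+Be(t)$. By (2) and (9),
$$Qd(t)+L'Re(t)=Kd(t)-D'Kd(t+1).$$
Expanding the cost around the optimal trajectory and summing gives
$$\mathcal R_n=\sum_{t<n}\big(d(t)'Qd(t)+e(t)'Re(t)\big)+2\sum_{t=1}^{n-1}w(t)'Kd(t)-2x^\star(n-1)'D'Kd(n).$$
The first sum lies between $c\mathcal E_n$ and $\beta\mathcal E_n$, for some $c>0$. Since $\|d(n)\|^2\le\beta\mathcal E_n$, the last term has absolute value at most $c\mathcal E_n/4+\beta\|x^\star(n-1)\|^2$. The mean of $\|x^\star(n-1)\|^2$ is at most $\operatorname{tr}\Sigma$.

The vector $d(t)$ is determined before $w(t)$. So the middle sum has conditionally centered increments, with total conditional variance at most $\beta\mathcal E_n$. By (12), its absolute value is at most $c\mathcal E_n/4+O_P(1)$. This proves the first claim.

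If $\mathbb E_\theta\mathcal R_n<\infty$, then $\mathbb E_\theta\mathcal E_n<\infty$ because $Q,R\succ0$. The middle sum then has mean zero, and taking expectations proves the second claim. ∎

**Proof of Lemma 2.** We may assume that $\iota a<1$. Let $\tau$ be the largest $m\le n$ with $\sum_{t<m}\|\Delta z(t)\|^2\le a$. The event $\{\tau>t\}$ is determined before $x(t+1)$ is observed. Under $\mathbb P_\theta$, put
$$\Lambda=\prod_{t<\tau}\frac{\varphi(w(t+1)-\Delta z(t))}{\varphi(w(t+1))}.$$
By Assumption 1, the square root of the factor at time $t$ has conditional mean $a_t\ge1-\iota\|\Delta z(t)\|^2/2$. Therefore $\mathbb E_\theta[\Lambda^{1/2}/\prod_{t<\tau}a_t]=1$ and $\prod_{t<\tau}a_t\ge1-\iota a/2$.

It follows that the Hellinger affinity $\mathbb E_\theta\Lambda^{1/2}$ of the two stopped laws is at least $1-\iota a/2$. Their total variation distance is thus at most $\sqrt{\iota a}$. The stopped and full data agree on $\{\tau=n\}$, so passing to the full data adds at most $\mathbb P_\theta(\tau<n)$. To finish, use
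$$\Delta z(t)=\Delta\widetilde Lx^\star(t)+\Delta(z(t)-z^\star(t)).\qquad∎$$

**Proof of Lemma 3.** For large $n$, the map $\Psi_n$ is injective near $\Gamma_1$, and its Jacobian tends uniformly to one. So the measure of $\Psi_n(\Gamma_1)$ tends to that of $\Gamma_1$. These sets also lie in shrinking neighborhoods of the compact set $\Gamma_1$. Hence their symmetric difference with $\Gamma_1$ has measure tending to zero, and a change of variables proves the claim. ∎

**Proof of Proposition 1.** Fix a finite input sequence that is persistently exciting of order $p+1$. By [18, Corollary 2], the noiseless vectors $z(t)$ it produces span $\mathbb R^{p+r}$ for every controllable system.

Apply this sequence, multiplied by $n^{1/4}$. The resulting least-squares estimate $\theta^\circ$ has error $O_P(n^{-1/4})$, and the state is $O_P(n^{1/4})$. Then apply the gain $L(\theta^\circ)$ until time $n-r$, using zero if $\theta^\circ\notin\Theta$.

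With probability tending to one, this closed loop contracts the norm $(x'Kx)^{1/2}$ by a fixed factor. Hence
$$\sum_{t<n-r}\|x(t)\|^2=O_P(n),\qquad x(n-r)=O_P(1),\qquad\sum_{t<n-r}\|u(t)-Lx(t)\|^2=O_P(n^{1/2}).$$
Since $d(t+1)=Dd(t)+B(u(t)-Lx(t))$ and $D$ is stable, $\mathcal E_{n-r}=O_P(n^{1/2})$. Compute $\widehat L,\widehat D$ from these $n-r$ steps.

In the last $r$ steps, apply $u(t)=\widehat Lx(t)+\rho_n^{1/2}e_i$, where $e_i$ runs through the standard basis of $\mathbb R^r$. These states and inputs are $O_P(\rho_n^{1/2})$. So $\mathcal E_n=O_P(\rho_n)$, and Lemma 1 bounds the regret.

Let the $i$-th column of $\overline B$ be
$$\rho_n^{-1/2}\big(x(t+1)-\widehat Dx(t)\big)=Be_i+\rho_n^{-1/2}\big(w(t+1)-W_{n-r}x(t)\big),$$
where $t$ is the time of the $i$-th pulse and the equality follows from (13). Then $\overline B-B=O_P(\rho_n^{-1/2})$. For $\overline\theta_n=[\widehat D-\overline B\widehat L,\overline B]$, we obtain
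$$\|\overline\theta_n-\theta\|=O_P(\rho_n^{-1/2}),\qquad(\overline\theta_n-\theta)\widetilde L=W_{n-r}+O_P(\rho_n^{-1/2}n^{-1/4}).\tag{22}$$
∎
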